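# A Short Existence Proof for Mixed Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mohapatra, Sahu and Pany proved that a coercive mixed generalized complementarity problem in a Hausdorff topological vector space has a nonempty compact solution set. Its data are a Brézis pseudomonotone map with compact convex values and a monotone bifunction, subject to convexity, homogeneity and semicontinuity conditions. We give a short proof of their theorem under slightly weaker assumptions. The only results quoted are the Knaster–Kuratowski–Mazurkiewicz lemma on a simplex and separation of convex sets in $\mathbb R^n$. For copositive maps in reflexive Banach spaces, the same argument replaces coercivity by a recession condition. A planar example shows that a further recession criterion of these authors needs a correction term.

**Keywords:** complementarity problem; variational inequality; Brézis pseudomonotonicity; KKM lemma; Tikhonov regularization

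**MSC:** 47H04; 47J20; 90C33

## 1. Introduction

Complementarity theory goes back to the work of Lemke [1] in 1965 and of Cottle and Dantzig [2] in 1968. Karamardian [3] studied the problem over cones in locally convex spaces, and Saigal [4] admitted multivalued maps.

In 1968, Brézis [5] introduced a notion of pseudomonotonicity that allows one to pass to the limit in finite-dimensional approximations. Brézis, Nirenberg and Stampacchia [6] turned this method into a minimax principle. Chowdhury and Tan [7] extended that principle and applied it to multivalued operators. Equilibrium problems with a monotone and a pseudomonotone part were treated by Chadli, Chbani and Riahi [8] and by Kalmoun [9].

Sahu et al. [10] applied Brézis pseudomonotonicity to multivalued complementarity problems, and Mohapatra, Sahu and Pany [11] added a monotone bifunction. The main result of [11], its Theorem 2, states that under conditions (i)–(vii) of Section 3 the problem on a closed convex cone, with a bifunction positively homogeneous in its first argument, has a nonempty compact solution set. Its proof uses Fan's KKM theorem, a closed graph argument, the Banach–Steinhaus theorem, a minimax lemma, two finite intersection arguments for closures, and three separate passages to the limit. A proof could also be assembled from the principles in [6–9], but these already contain the main compactness argument. One would still have to verify their semicontinuity hypotheses and then select a multiplier.

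We give a direct proof with two lemmas. Three things make it short.

- A single inequality, (4) below, gives both the closedness needed in finite dimensions and every passage to the limit. No separate continuity theorem for support functions is needed.
- The finite-dimensional step tests only the vertices of a polytope and selects no multiplier.
- One lemma on cluster points settles the compact case, the coercive case and the compactness of the solution set. No closures of approximate solution sets are formed.

The individual devices are classical. Testing approximate solutions against their own limit comes from [5,6]. The segment argument is Minty's [12], in the form for bifunctions used in [11,13]. The separation argument is that of Fan, Glicksberg and Hoffman [14], and enlarging a compact convex set by finitely many points appears in Lassonde [15]. It is also well known that boundedness and pseudomonotonicity together imply a continuity property; see Kanzow and Steck [16, Lemma 2.6], and [16, Proposition 2.7] for a related limit principle. Our contribution is the shorter route through these devices.

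Section 2 contains the definitions, and Section 3 the complete proof. Section 4 applies it to noncoercive problems in reflexive Banach spaces.

## 2. Preliminaries

Let $X$ be a real Hausdorff topological vector space, $Y$ a real vector space, and $\langle\cdot,\cdot\rangle$ a bilinear form on $X\times Y$. Give $Y$ the weak topology $\sigma(Y,X)$. Let $K\subset X$ be nonempty and convex, and let $\mathcal F(K)$ be the family of its nonempty finite subsets, directed by inclusion. We write $co$ for the convex hull and
$$\Delta_n=\Big\{\lambda\in\mathbb R^n_+:\sum_i\lambda_i=1\Big\}.$$

Throughout, $F:K\to2^Y$ has nonempty compact convex values, and $\Phi:K\times K\to\mathbb R$ satisfies $\Phi(x,x)=0$. For $x,y\in K$ and $\varpi\in Y$, put
$$s(x,y)=\max_{\varpi\in F(x)}\langle y-x,\varpi\rangle,\qquad g(x,\varpi,y)=\langle y-x,\varpi\rangle+\Phi(x,y).$$

**Definition 1** ([11])**.** When $K$ is a cone, $MGCP(K,F)$ is the set of $x\in K$ for which some $\varpi\in F(x)$ satisfies
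$$\langle x,\varpi\rangle=0\quad\text{and}\quad\langle y,\varpi\rangle+\Phi(x,y)\ge0\ \text{ for all }y\in K.\tag{1}$$

**Definition 2** ([11])**.** For a convex set $L\subset K$, $MGVI(L,F)$ is the set of $x\in L$ for which some $\varpi\in F(x)$ satisfies
$$g(x,\varpi,y)\ge0\ \text{ for all }y\in L.\tag{2}$$

**Definition 3** ([5,10])**.** The map $F$ is *B-pseudomonotone* if, whenever a net $x_\alpha$ converges to $x$ within a compact subset of $K$ and $\liminf s(x_\alpha,x)\ge0$, we have $\limsup s(x_\alpha,y)\le s(x,y)$ for every $y\in K$.

The bifunction $\Phi$ is *monotone* if $\Phi(x,y)+\Phi(y,x)\le0$ for all $x,y\in K$. The map $F$ is *upper semicontinuous* on $E\subset K$ if $\{x\in E:F(x)\subset V\}$ is open in $E$ for every open $V\subset Y$.

**Lemma 1** (Knaster, Kuratowski and Mazurkiewicz [17])**.** *Let $G_1,\dots,G_n$ be closed subsets of $\Delta_n$. If each $\lambda\in\Delta_n$ belongs to some $G_i$ with $\lambda_i>0$, then $\bigcap_iG_i\neq\emptyset$.*

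## 3. Mixed Generalized Complementarity Problems in Topological Spaces

We begin with the equivalence of (1) and (2). It is [11, Theorem 1], and we include its proof.

**Theorem 1.** *Let $K$ be a convex cone, and let $\Phi$ be monotone and positively homogeneous in its first argument. A pair $(x,\varpi)\in K\times Y$ satisfies (1) if and only if it satisfies (2) with $L=K$.*

**Proof.** The two inequalities coincide when $\langle x,\varpi\rangle=0$, so it suffices to derive this equality from (2). For $t>0$ we have $\Phi(x,tx)\le-\Phi(tx,x)=-t\Phi(x,x)=0$. Hence (2) with $y=tx$ gives $(t-1)\langle x,\varpi\rangle\ge0$. Take $t=\frac12$ and $t=2$. □

We now list the hypotheses of the main theorem.

(i) $\Phi$ is monotone.

(ii) $\Phi(x,\cdot)$ is lower semicontinuous for each $x\in K$.

(iii) $\Phi(\cdot,y)$ is continuous on $co(A)$ for each $y\in K$ and $A\in\mathcal F(K)$.

(iv) $\Phi(x,\cdot)$ is convex for each $x\in K$.

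(v) $F$ is upper semicontinuous on $co(A)$ for each $A\in\mathcal F(K)$.

(vi) $F$ is B-pseudomonotone.

(vii) There are a nonempty compact set $D\subset K$ and a nonempty compact convex set $C\subset K$ such that, for each $x\in K\setminus D$ and $\varpi\in F(x)$, some $y\in C$ satisfies $g(x,\varpi,y)<0$.

The proof works with the function
$$m(x,y)=s(x,y)-\Phi(y,x).$$
By (i),
$$m(x,y)\ge g(x,\varpi,y)\quad\text{for all }\varpi\in F(x).\tag{3}$$
If $x_\alpha\to x$ within a compact subset of $K$, then adding the inequalities supplied by (vi) and (ii) gives
$$\liminf s(x_\alpha,x)\ge0\quad\Longrightarrow\quad m(x,y)\ge\limsup m(x_\alpha,y)\ \text{ for all }y\in K.\tag{4}$$

**Lemma 2.** *Assume (i)–(vi). For every $A\in\mathcal F(K)$ there is $x_A\in co(A)$ such that $m(x_A,a)\ge0$ for all $a\in A$.*

**Proof.** Write $A=\{a_1,\dots,a_n\}$ and $p(\lambda)=\sum_j\lambda_ja_j$. It suffices to apply Lemma 1 to the sets
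$$G_i=\{\lambda\in\Delta_n:m(p(\lambda),a_i)\ge0\}.$$
Fix $\lambda\in\Delta_n$ and put $x=p(\lambda)$. For any $\varpi\in F(x)$, (3) and (iv) give
$$\sum_i\lambda_i\,m(x,a_i)\ge\sum_i\lambda_i\,g(x,\varpi,a_i)\ge g(x,\varpi,x)=0.$$
Thus $\lambda\in G_i$ for some $i$ with $\lambda_i>0$.

To see that $G_i$ is closed, let $\lambda^k\in G_i$ tend to $\lambda$. Then $x_k=p(\lambda^k)\to x$ in the compact set $co(A)$. For some $R$, the open set $\{\varpi:\max_j|\langle a_j,\varpi\rangle|<R\}$ contains the compact set $F(x)$. By (v), it contains $F(x_k)$ for large $k$. Therefore
$$|s(x_k,x)|\le R\sum_j|\lambda_j-\lambda^k_j|\to0,$$
and (4) gives $m(x,a_i)\ge0$. □

**Lemma 3.** *Assume (i)–(vi). Let $L\subset K$ be convex, and let $(x_\alpha)$ be a net in a compact subset of $L$ such that $\liminf m(x_\alpha,y)\ge0$ for every $y\in L$. Then $(x_\alpha)$ has a cluster point in $MGVI(L,F)$.*

**Proof.** Pass to a subnet converging to a point $x$ of the compact set. We have $s(x_\alpha,x)=m(x_\alpha,x)+\Phi(x,x_\alpha)$, so the hypothesis with $y=x$ and (ii) give $\liminf s(x_\alpha,x)\ge0$. By (4), $m(x,\cdot)\ge0$ on $L$.

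Let $y\in L$ and $y_t=(1-t)x+ty$ with $0<t<1$. The inequality $m(x,y_t)\ge0$ reads $\Phi(y_t,x)\le t\,s(x,y)$. Hence, by (iv),
$$0=\Phi(y_t,y_t)\le(1-t)\Phi(y_t,x)+t\,\Phi(y_t,y)\le t\big[(1-t)s(x,y)+\Phi(y_t,y)\big].$$
Divide by $t$ and let $t\downarrow0$. By (iii),
$$\max_{\varpi\in F(x)}g(x,\varpi,y)=s(x,y)+\Phi(x,y)\ge0\quad\text{for all }y\in L.\tag{5}$$

Suppose that no $\varpi\in F(x)$ satisfies (2). Since $F(x)$ is compact, there are $y_1,\dots,y_n\in L$ such that the compact convex set
$$\big\{\big(g(x,\varpi,y_i)\big)_{i=1}^n:\varpi\in F(x)\big\}$$
misses $\mathbb R^n_+$. Strict separation gives $\lambda\in\Delta_n$ with $\sum_i\lambda_i\,g(x,\varpi,y_i)<0$ for all $\varpi\in F(x)$. By (iv), the point $y=\sum_i\lambda_iy_i\in L$ contradicts (5). □

**Theorem 2.** *Under (i)–(vii), the set $MGVI(K,F)$ is nonempty and compact. If, in addition, $K$ is a cone and $\Phi$ is positively homogeneous in its first argument, then $MGCP(K,F)$ is nonempty and compact.*

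**Proof.** Let $L\subset K$ be nonempty, compact and convex. The net $(x_A)_{A\in\mathcal F(L)}$ of Lemma 2 lies in $L$, and $m(x_A,y)\ge0$ as soon as $y\in A$. By Lemma 3, $MGVI(L,F)\neq\emptyset$.

For $A\in\mathcal F(K)$, the set $co(C\cup A)$ is compact, being a continuous image of $C\times\Delta_{|A|+1}$. We may therefore choose $z_A\in MGVI(co(C\cup A),F)$. By (vii), $z_A\in D$. By (3), $m(z_A,y)\ge0$ as soon as $y\in A$. Lemma 3 with $L=K$ now gives $MGVI(K,F)\neq\emptyset$.

Any net in $MGVI(K,F)$ lies in $D$ by (vii), and it satisfies the hypothesis of Lemma 3 by (3). It thus has a cluster point in $MGVI(K,F)$, which proves compactness. The last assertion follows from Theorem 1. □

**Remark 1.** Theorem 2 contains [11, Theorem 2]. In (vii), the point $y$ may depend on both $x$ and $\varpi$, so every reading of the quantifiers in the coercivity condition of [11] is covered. We have not assumed that $K$ is closed, that $X$ separates the points of $Y$, or that $\langle\cdot,\varpi\rangle$ is continuous. Condition (iii) was used only along segments, and (v) only to bound $F$ locally on polytopes.

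## 4. Mixed Generalized Complementarity Problems in Reflexive Banach Spaces

Let $X=\mathbb B$ be a reflexive Banach space and $Y=\mathbb B^*$, both with their weak topologies. Let $K$ be a closed convex cone. The map $F$ is *copositive* if some $z^*\in F(0)$ satisfies $\langle x,\varpi-z^*\rangle\ge0$ for all $x\in K$ and $\varpi\in F(x)$. Let
$$J(x)=\{j\in\mathbb B^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$$
be the duality map, and put $\mathcal S_\varepsilon=MGCP(K,F+\varepsilon J)$.

Fix positive numbers $\varepsilon_n\to0$. Following [11,18], let $\mathcal R$ be the set of weak limits of sequences $x_k/\|x_k\|$, where $x_k\in\mathcal S_{\varepsilon_{n_k}}$, $n_k\to\infty$ and $\|x_k\|\to\infty$. Subsequences are allowed here, as in the proof of [11, Theorem 6]. The set $\mathcal R$ is *asymptotically compact* if every such weakly convergent sequence converges in norm. For $z,w\in K$, the recession function is
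$$f^F_{\infty,z}(w)=\sup\Big\{\limsup_k\frac{s(t_kw_k,z)}{t_k}:\ t_k\to\infty,\ w_k\in K,\ \|w_k-w\|\to0\Big\}.$$

**Theorem 3.** *In this setting, assume (i)–(vi), let $F$ be copositive, and let $\Phi$ be positively homogeneous in its first argument.*

*(a) $\mathcal S_\varepsilon\ne\emptyset$ for every $\varepsilon>0$.*

*(b) If $\mathcal R=\emptyset$, then $MGCP(K,F)\neq\emptyset$.*

*(c) Suppose that $\mathcal R$ is asymptotically compact and that, for each $w\in\mathcal R$, some $z\in K$ satisfies $f^F_{\infty,z}(w)<\Phi(z,w)$. Then $MGCP(K,F)\neq\emptyset$.*

**Proof.** (a) The bifunction
$$\Phi_\varepsilon(x,y)=\Phi(x,y)+\tfrac\varepsilon2\big(\|y\|^2-\|x\|^2\big)$$
vanishes on the diagonal and satisfies (i)–(iv). Since $\Phi(x,0)\le-\Phi(0,x)=0$, copositivity gives
$$\langle-x,\varpi\rangle+\Phi_\varepsilon(x,0)\le\|z^*\|\,\|x\|-\tfrac\varepsilon2\|x\|^2\quad\text{for }\varpi\in F(x).$$
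Thus (vii) holds for $\Phi_\varepsilon$ with $C=\{0\}$ and $D=\{x\in K:\|x\|\le2\|z^*\|/\varepsilon\}$. The first assertion of Theorem 2 gives $x\in K$ and $\varpi\in F(x)$ such that $x$ minimizes $g(x,\varpi,\cdot)+\frac\varepsilon2\|\cdot\|^2$ on $K$.

The subdifferential of $\frac12\|\cdot\|^2$ is $J$. Subdifferentials add for two proper lower semicontinuous convex functions, one of which is finite and norm continuous [19, Chapter I, Proposition 5.6]. Hence some $j\in J(x)$ satisfies $g(x,\varpi+\varepsilon j,y)\ge0$ for all $y\in K$. By Theorem 1, $x\in\mathcal S_\varepsilon$.

(b) For $x\in\mathcal S_\varepsilon$ and $y\in K$, Theorem 1, (3) and the definition of $J$ give
$$m(x,y)\ge s(x,y)+\Phi(x,y)\ge\varepsilon\|x\|\big(\|x\|-\|y\|\big).\tag{6}$$
Choose $x_n\in\mathcal S_{\varepsilon_n}$. This sequence is bounded, since otherwise reflexivity would produce a point of $\mathcal R$. It therefore lies in a weakly compact subset of $K$, and (6) gives $\liminf m(x_n,y)\ge0$ for all $y\in K$. Apply Lemma 3 and Theorem 1.

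(c) Suppose $w\in\mathcal R$. Take a defining sequence $x_k=t_kw_k$ with $t_k=\|x_k\|$, so that $w_k\to w\in K$ in norm. For any $z\in K$ and large $k$, (6), homogeneity and (i) give
$$s(x_k,z)/t_k\ge-\Phi(w_k,z)\ge\Phi(z,w_k).$$
By (ii), $f^F_{\infty,z}(w)\ge\Phi(z,w)$ for every $z\in K$, contrary to the hypothesis. Thus $\mathcal R=\emptyset$, and (b) applies. □

**Remark 2.** Parts (a) and (b) are Theorems 5 and 6 of [11]. Theorem 7 of [11] has the condition $f^F_{\infty,z}(w)<0$, for a fixed $z\in K$, in place of the inequality in (c). The two inequalities agree if $\Phi\equiv0$ or $z=0$, but in general that statement is false.

To see this, take $K=\mathbb R^2_+$ in the Euclidean plane, with standard basis $e_1,e_2$, and
$$F(x)=(x_2-1,\,-x_1),\qquad\Phi(x,y)=x_1y_2-x_2y_1.$$
Conditions (i)–(vi), homogeneity and copositivity all hold. Since $\langle y,F(x)\rangle+\Phi(x,y)=-y_1$, problem (1) has no solution. The regularized problem reads $\varepsilon x-e_1\in\mathbb R^2_+$ and $\langle x,\varepsilon x-e_1\rangle=0$, so $\mathcal S_\varepsilon=\{e_1/\varepsilon\}$. Hence $\mathcal R=\{e_1\}$ is asymptotically compact. For $z=2e_2$ we have $s(x,z)=-x_1$, and so $f^F_{\infty,z}(e_1)=-1<0$.

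## 5. Discussion

The existence and compactness theorem of [11] follows from inequality (4), one use of the KKM lemma, and one lemma on cluster points. The KKM lemma cannot be traded for an essentially weaker tool. Indeed, for a continuous self-map $f$ of a compact convex set $K\subset\mathbb R^n$, Theorem 2 with $F(x)=x-f(x)$, $\Phi\equiv0$ and $C=D=K$ yields Brouwer's theorem. The first assertion of Theorem 2 needs no homogeneity, which allowed us to place the Tikhonov term in the bifunction. As a result, Section 4 needs neither smoothness of the norm nor a theorem on sums of pseudomonotone maps.
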